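# Competitive Adaptive Consensus: Local network pruning against the best communication schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive consensus methods use the disagreement between neighboring nodes to decide which edges should carry messages. We ask how well such a method can do against a planner that sees the whole graph and all the data, and that may use any sequence of doubly stochastic mixing matrices with $R$ rounds and $V$ transmitted vectors. We give a local randomized rule that does not know the topology and that, on every graph and every input, matches the planner's squared consensus error up to a $\delta$ fraction of a known bound on the squared input norm. It uses $R\cdot\mathrm{poly}(\log(nR)/\delta)$ rounds and $V\cdot\mathrm{poly}(\log(nR)/\delta)$ vectors, steered by scalar control messages. No data-independent schedule has such a guarantee, Metropolis weights cannot provide it under any pruning rule, and polynomial dependence on $1/\delta$ is unavoidable. A second rule converges linearly, within polylogarithmic factors of the entire worst-case trade-off between rounds and volume, and yields an accelerated gradient tracking method.

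## 1 Introduction

In decentralized optimization, the $n$ nodes of a network solve
$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_n, \tag{1}$$
where only node $i$ knows $f_i$. The basic subroutine is consensus: the nodes approach the average of their vectors through updates $x\leftarrow Qx$, with $Q$ doubly stochastic and supported on the network. Its two costs are the number of *rounds* and the *volume*, that is, the total number of $d$-dimensional vectors sent.

Shah, Berahas and Bollapragada [1] proposed to lower the volume by periodically measuring the disagreement along edges and pruning the edges that appear least useful. Their experiments show large savings. Their theorems assume that the pruned graphs stay jointly connected, and do not establish savings. The question behind their work is thus left open: *can nodes that only observe local disagreement find the communication that is worth its cost?*

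We answer it with a competitive analysis. Let $\Phi(x)=\sum_i\|x_i-\bar x\|^2$ be the disagreement. Let $\mathrm{OPT}(x;R,V)$ be the least disagreement reachable from $x$ with $R$ rounds and volume $V$, when the mixing matrices are chosen with full knowledge of the graph and of $x$. Given $\Delta\ge\|x\|$, our local algorithm attains
$$\mathbb E\,\Phi(x^{\rm out})\le \mathrm{OPT}(x;R,V)+\delta\Delta^2 ,$$
and exceeds each budget only by a factor polynomial in $\log(nR)$ and $1/\delta$. Neither the diameter, the degrees, the spectral gap nor $d$ enters this factor.

### 1.1 Contributions

- **A guarantee for each input.** Theorem 2.7 proves the bound above. The round count includes all control communication. Each node exchanges its vector with at most one neighbor per round, although the planner has no such restriction.
- **Linear convergence on the whole trade-off curve.** Suppose the planner can halve the consensus error of every input with budgets $(R,V)$. Then a local rule reaches accuracy $\epsilon$ with $\tilde O(R\log\frac1\epsilon)$ rounds and $\tilde O(V\log\frac1\epsilon)$ vectors (Theorem 3.2). For problem (1) with condition number $\kappa$, both bounds are multiplied by $\tilde O(\sqrt\kappa)$ (Theorem 3.4). Nothing is assumed about the pruned graphs.
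- **Lower bounds.** Data-independent schedules, and all pruning rules with Metropolis weights, can lose a factor of nearly $n$. Every local algorithm must lose a power of $1/\delta$ in rounds (Section 4).

The main difficulty is to move many vectors at once through unknown bottlenecks when each node holds exactly one vector. Our pruning protocol is designed so that its law stays dominated by an explicit Gibbs measure. A counting argument then shows that it is only held up by obstacles that also hold up the planner.

### 1.2 Literature Review

Besides [1], disagreement-based edge selection appears in greedy gossip [2], maximal dissent [3], and the load-balancing rule of [4], which needs $O(n^2)$ rounds per constant factor of accuracy. These analyses bound worst-case rates. We know of no earlier rule that is proved competitive with the best schedule for the given input.

Another line of work designs the mixing from global information. The fastest mixing Markov chain [5] has relaxation time between $\Omega(1/\alpha)$ and $O(\alpha^{-2}\log n)$, where $\alpha$ is the vertex expansion, and the square is needed on the cycle [6]. Lifted chains avoid the square through precomputed paths and extra states [7, 8]. Topologies have also been fitted to the data [9]. Momentum methods [10, 11] and aggregation along a spanning tree are not doubly stochastic schedules, and can be faster than all such schedules in the worst case. They do, however, send $\Omega(n)$ vectors on every input.

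Several of our ingredients are borrowed. Moving data by swaps on matchings is the routing model of [12], and our counters resemble push–relabel heights [13]. The invariant measure is of the kind used for event-chain and bouncy particle samplers [14, 15] and for self-repelling walks [16]. The throttle update is the exponential process of Tavares [17], and the counting step is in the spirit of Moser [18]. Matching across a random projection comes from the cut-matching game [19]. The outer iteration for (1) follows the multi-consensus approach of [20].

### 1.3 Organization

Section 2 presents the model, the pruning protocol and the main theorem. Section 3 treats linear convergence and problem (1). Section 4 proves the lower bounds, and Section 5 lists open questions.

### 1.4 Notation

A state is a matrix $x\in\mathbb R^{n\times d}$ with rows $x_i$ and mean row $\bar x$. Its centered version is $\tilde x$. Norms without a subscript are Euclidean or Frobenius, so $\Phi(x)=\|\tilde x\|^2$. We write $i\sim j$ for adjacent nodes, $1_S$ for an indicator vector, and $a_+=\max\{a,0\}$. For a doubly stochastic $P$, let
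$$D_P(y)=\sum_{i,j}P_{ij}\|y_i-y_j\|^2 .$$
Then $\sqrt{D_P}$ is a seminorm, and $\|(I-P^T)y\|^2\le D_P(y)\le4\|y\|^2$ by Jensen's inequality. For a set $M$ of disjoint pairs of nodes, not necessarily adjacent, let
$$\Pi_M=\tfrac12\sum_{\{i,j\}\in M}(e_i-e_j)(e_i-e_j)^T .$$
This is an orthogonal projection, and $I-\Pi_M$ averages each pair. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors.

## 2 Competitive Adaptive Consensus

We first define the benchmark. We then describe the pruning protocol, build the consensus algorithm on it, and prove its guarantee.

### 2.1 Network Model

**Assumption 2.1.** The graph is undirected, static and connected, with $n\ge2$ nodes.

An *$(R,V)$-schedule* is a sequence $Q_1,\dots,Q_R$ of doubly stochastic matrices whose nonzero off-diagonal entries lie on edges and number at most $V$ in total. Here $R\in\mathbb N$ and $V\ge1$. We identify a schedule with its product $P=Q_R\cdots Q_1$ and set
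$$\mathrm{OPT}(x;R,V)=\min\{\Phi(Px):P\text{ is an }(R,V)\text{-schedule}\}.$$

In a *local algorithm*, a node initially knows $n$, the input parameters, its own vector and its incident edges. The nodes share a random seed and use exact real arithmetic. In one round, a node may send $O(1)$ scalars to each neighbor and exchange its vector with at most one neighbor. As in [1], the volume counts vectors. Scalar messages count toward the rounds, and the bounds on them do not depend on $d$.

For $\lambda\ge0$ and $g\in\mathbb R^n_+$, call $v\in\mathbb R^n$ *$(\lambda,g)$-Lipschitz* if $|v_i-v_j|\le\lambda+g_i+g_j$ whenever $i\sim j$. Such functions limit how much any schedule can move.

**Lemma 2.2.** *If $v$ is $(\lambda,g)$-Lipschitz and $P$ is an $(R,V)$-schedule, then*
$$\sum_{i,j}P_{ij}|v_i-v_j|\le\lambda V+2R\|g\|_1 .$$

*Proof.* By the triangle inequality and double stochasticity, the left side is subadditive over the factors of $P$. So it is at most $\sum_r\sum_{i\ne j}(Q_r)_{ij}(\lambda+g_i+g_j)$. Every entry is at most one, and every row and column sums to one. ∎

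### 2.2 Pruning Protocol

The protocol receives a set $S_0$ of nodes and tries to pair them with distinct nodes outside $S_0$. It uses only scalars, and records a sequence of exchanges that brings each pair together.

Each node is *marked*, *fresh* or *idle*. It holds a counter $u_i$ and two *throttles* $a_i,b_i>0$. The protocol runs in a virtual time $s\in[0,T]$, during which **$u_i$ grows at unit rate while $i$ is marked** and is otherwise constant. Thus $u_i-u_j$ accumulates the disagreement between the marks at $i$ and $j$. An ordered edge $(i,j)$ has the rate
$$w_{ij}=a_ib_j\,e^{u_i-u_j-\theta}.$$

> **Algorithm 1: PRUNE$(S_0,\lambda,T)$**
>
> **Inputs:** set $S_0$; toll $\lambda\ge0$; positive integers $T,\ell$ such that $N:=e^\ell$ satisfies $N\ge e^{20}n$ and $T+1\le N^2$. Put $\theta=\lambda+20\ell$ and $\tau=1000\ell$.
>
> Each node draws $u_i\sim\mathrm{Unif}[0,1]$ and $a_i,b_i\sim\mathrm{Exp}(1)$. Nodes of $S_0$ are marked and all others are fresh. In each cycle $c=0,\dots,T-1$, with new independent $E_i,E_i'\sim\mathrm{Exp}(1)$:
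>
> 1. Every $i$ sets $a_i\leftarrow2\min\{a_i,E_i/Z_i\}$, where $Z_i=1+\sum_{j\sim i}b_je^{u_i-u_j-\theta}$.
> 2. Every $j$ sets $b_j\leftarrow2\min\{b_j,E_j'/Z_j'\}$, where $Z_j'=1+\sum_{i\sim j}a_ie^{u_i-u_j-\theta}$.
> 3. Every ordered edge with $u_i-u_j\ge\theta/2+1$ draws a Poisson process of *appointments* on $(c,c+1)$, with rate $r_{ij}=e\cdot w_{ij}$. Edges without appointments are pruned for this cycle.
> 4. For $\tau$ steps, process every appointment that is the earliest outstanding one at both of its endpoints. Discard any that remain.

**Processing an appointment.** Consider an appointment on $(i,j)$ at time $s$. Nothing happens unless $i$ is marked and $j$ is not. In that case an *exchange* is recorded with probability $w_{ij}(s)/r_{ij}$. This ratio is at most one, since counters grow by at most one per cycle. There are two kinds of exchange:

- If $j$ is idle, it is a *swap*: the mark moves to $j$, and $i$ becomes idle.
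- If $j$ is fresh, it is a *pairing*: the mark disappears, and both nodes become idle.

Each step of line 4 acts on a matching. It takes $O(1)$ rounds, because only the earliest outstanding appointment on each edge has to be announced. The protocol therefore takes $O(T\ell)$ rounds.

**Replaying the record.** Let $M$ consist of the pairs $\{i,j\}$ such that the mark that started at $i$ was paired with $j$. Fix $\sigma\in(0,1]$. Run through the record, exchanging vectors at each swap and mixing the two vectors with off-diagonal weight $\sigma/2$ at each pairing. Then undo the swaps in reverse order.

A mark carries the vector of its origin, a fresh node still holds its own vector, and no vector is mixed twice. Hence the replay computes $x\leftarrow(I-\sigma\Pi_M)x$. It consists of $O(T\ell)$ symmetric doubly stochastic steps and sends at most four vectors per recorded exchange. It can equally be applied to scalars.

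**Analysis of the protocol.** Let $m=|S_0|$. Let $S$ be the current set of marked nodes and $A$ the set of nodes that are not fresh. Then $|A|-m\le m$ is the number of pairings so far. Put
$$W=\sum_{(i,j)}w_{ij},\qquad H(u,a,b)=\sum_i(a_i+b_i)+W .$$

The *ideal process* draws appointments on all ordered edges and processes all of them. Within a cycle, a mark at $i$ then leaves toward an unmarked neighbor $j$ at rate exactly $w_{ij}$. We kill this process if $W>1$ initially, or as soon as some $E_i$ or $E_i'$ exceeds $4\ell$. Line 2 at most doubles each $b_j$. So, while the process is alive, after line 2 we have
$$a_i,b_i\le8\ell,\qquad\sum_jw_{ij}\le16\ell,\qquad\sum_jw_{ji}\le8\ell. \tag{2}$$
In particular $W\le\Lambda:=44\ell n$ for the rest of the cycle.

**Lemma 2.3.** *At every time $s$, the state $(u,a,b,S,A)$ of the surviving ideal process has density at most*
$$e\,(1+\Lambda s)^{|A|-m}\,e^{-H(u,a,b)}$$
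*with respect to Lebesgue measure times counting measure.*

*Proof.* Initially the density is at most $e^{-H+W}$ and $W\le1$, so the bound holds.

Under the measure $e^{-H}$, given $(u,b)$, the $a_i$ are independent exponentials with rates $Z_i$. Twice the minimum of two independent exponentials of rate $Z_i$ is again exponential with rate $Z_i$. Thus line 1 preserves $e^{-H}$, and so does line 2. Killing only removes mass. Both lines therefore preserve the bound.

Now fix $a,b$, a time $s\in(c,c+1]$ and a state $(u,S,A)$. For $0\le h\le s-c$, put $u^h=u-h1_S$ and
$$\mathrm{out}(h)=\sum_{i\in S,\,j\notin S}w_{ij}(u^h),\qquad \mathrm{in}(h)=\sum_{i\notin S,\,j\in S}w_{ij}(u^h),\qquad F(h)=e^{-\int_0^h\mathrm{in}} .$$
Since $\frac{d}{dh}H(u^h)=\mathrm{in}(h)-\mathrm{out}(h)$, we have
$$e^{-H(u^h)}\,e^{-\int_0^h\mathrm{out}}=e^{-H(u)}F(h). \tag{3}$$
The second factor on the left is the probability of moving from $u^h$ to $u$ without an exchange.

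We prove the bound for paths with at most $\nu$ exchanges in the current cycle, by induction on $\nu$. Let $\varphi(h)=(1+\Lambda(s-h))^{|A|-m}$. Such a path either has no exchange in the cycle, or has its last one at some time $s-h$.

- A last swap comes from a state $(S\setminus\{j\}\cup\{i\},A)$ with $j\in S$ and $i\notin S$. The corresponding rates sum to at most $\mathrm{in}(h)$.
- A last pairing requires $|A|>m$ and comes from a state $(S\cup\{i\},A\setminus\{j\})$. The corresponding rates sum to at most $\Lambda$ on surviving paths, and $\Lambda(1+\Lambda(s-h))^{|A|-m-1}\le-\varphi'(h)$.

Translations preserve Lebesgue measure. By (3) and the induction hypothesis, the density is at most
$$e\cdot e^{-H(u)}\Big[(\varphi F)(s-c)+\int_0^{s-c}(\mathrm{in}\cdot\varphi-\varphi')F\,dh\Big]=e\cdot e^{-H(u)}\varphi(0),$$
because the integrand equals $-(\varphi F)'$. For $\nu=0$ only the first term is present. Letting $\nu\to\infty$ completes the proof. ∎

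**Proposition 2.4.** *Let $v_i$ be the total time for which node $i$ is marked in Algorithm 1.*

1. *At most $4mT/\theta$ exchanges are recorded.*
2. *$\|v/T-1_{S_0}\|_1\le3|M|$, $\ |\mathrm{supp}\,v|\le m+|M|$, and $\|v\|_1\ge(m-|M|)T$.*
3. *With probability at least $1/2$, $v$ is $(\lambda,g)$-Lipschitz for some $g$ with $\|g\|_1\le70m\ell$.*

*Proof.* We may assume $m\ge1$.

(1) Follow the counter at the current position of one mark. It starts at most at $1$, gains at most $T$, and stays nonnegative. By line 3 it drops by at least $\theta/2$ across each exchange. So each mark makes at most $2(T+1)/\theta\le4T/\theta$ exchanges.

(2) At all times $S\subseteq A$, $|A\setminus S_0|\le|M|$ and $|S|\ge m-|M|$. Hence $|S\setminus S_0|\le|M|$ and $|S_0\setminus S|\le2|M|$. Integrate over time.

(3) We first compare the protocol with the ideal process. Three things can go wrong.

- *The ideal process is killed.* By Markov's inequality and a union bound, this has probability at most $n^2e^{1-\theta}+2nTN^{-4}\le3/N$.
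- *It draws an appointment that line 3 forbids.* By (2), a forbidden edge has rate at most $(8\ell)^2e^{2-\theta/2}\le N^{-9}$. The total probability is at most $n^2TN^{-9}\le1/N$.
- *Some cycle needs more than $\tau$ steps.* That cycle then contains $\tau$ appointments at increasing times in which consecutive ones share a node. By (2), appointments at any node have total rate at most $66\ell$. The expected number of such chains, over all cycles, is at most $Tn(132\ell)^\tau/\tau!\le Tne^{-\tau}\le1/N$.

Outside these events the two processes coincide.

Next we bound the law of the final throttles. At time $T$, we have $u_i\in[0,T+1]$ on $A$ and $u_i\in[0,1]$ off $A$. This region has volume at most $N^{4m}$. Also $(1+\Lambda T)^m\le N^{4m}$, and there are at most $(4(n+1))^m\le N^m/e$ choices of $(S,A)$. By Lemma 2.3, the final $(a,b)$ has density at most $N^{9m}\exp(-\sum_i(a_i+b_i))$.

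Define
$$g_i^0=\Big(\ln\frac1{Na_i}\Big)_++\Big(\ln\frac1{Nb_i}\Big)_+ .$$
For independent $\mathrm{Exp}(1)$ variables, $\mathbb E\,e^{\|g^0\|_1/2}\le(1+1/N)^{2n}\le e$. So the ideal process survives with $\|g^0\|_1>20m\ell$ with probability at most $N^{9m}\cdot eN^{-10m}\le e/N$. All the failure probabilities sum to less than $1/2$.

Finally, (2) gives $w_{ij}(T)\le16e\ell\le N$. Taking logarithms,
$$u_i(T)-u_j(T)\le\theta+3\ell+g_i^0+g_j^0 .$$
Since $v=u(T)-u(0)$, every edge satisfies $|v_i-v_j|\le\lambda+24\ell+g_i^0+g_j^0$. As $v$ vanishes off $A$ and $|A|\le2m$, we can take $g=g^0+24\ell\,1_A$. ∎

The point of part 3 is that $\|g\|_1$ does not grow with $T$. Marks that remain unpaired for much longer than $R\ell$ therefore produce, through Lemma 2.2, an obstacle for the planner.

### 2.3 Adaptive Consensus

The algorithm first learns pairings from scalar projections of the data. Each new pairing targets the disagreement that the earlier ones fail to remove. It then runs randomized gossip over the learned pairings. By rescaling, we take $\Delta=1$.

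> **Algorithm 2: COMPETITIVE ADAPTIVE CONSENSUS**
>
> **Inputs:** $x$ with $\|x\|\le1$; budgets $R,V$; accuracy $\delta\in(0,1)$. Put
> $$\eta=\frac{\delta^2}{1000},\quad \ell=\Big\lceil20+\ln\frac{nR}\eta\Big\rceil,\quad T=\Big\lceil\frac{140R\ell}\eta\Big\rceil,\quad K=\Big\lceil\frac{8000\ell^2}{\eta^3\delta}\Big\rceil,\quad C_0=0 .$$
>
> **Learning (scalars only).** For $r=1,\dots,K$:
>
> 1. From the shared seed, draw $\xi\sim\mathcal N(0,I_d)$ and a threshold $t\in[1/N,N]$ with density $1/(2\ell t)$.
> 2. Starting from $z=x\xi$, repeat $4(K+1)\ell$ times: $z\leftarrow z+\frac1{K+1}\big(x\xi-(I+C_{r-1})z\big)$.
> 3. Run PRUNE with $S_0=\{i:z_i>t\}$ and $\lambda=\eta T/(4\ell Vt^2)$, obtaining $M_r$. Put $C_r=C_{r-1}+\Pi_{M_r}$.
>
> **Averaging.** Repeat $J=\lceil4K/\delta\rceil$ times: draw $r\in\{1,\dots,K\}$ uniformly from the shared seed, and replay record $r$ on the vectors with $\sigma=\delta/4$.

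The matrices $C_r$ are never formed. A product $C_{r-1}z$ is computed by replaying each earlier record on a copy of $z$.

### 2.4 Convergence Analysis

Two lemmas lead to the main theorem. The first transfers progress from a projection to the vectors.

**Lemma 2.5.** *Fix $y$, and let $z=y\xi$ with $\xi\sim\mathcal N(0,I_d)$. Every random pairing $M$, which may depend on $\xi$, satisfies*
$$\mathbb E\sum_{\{i,j\}\in M}(z_i-z_j)^2\le20\ell\;\mathbb E\|\Pi_My\|^2+N^{-4}\Phi(y).$$

*Proof.* A standard normal $Z$ satisfies $\mathbb E(Z^2-10\ell)_+\le\int_{10\ell}^\infty2e^{-q/2}dq=4N^{-5}$. Summed over all pairs of nodes, the expected excess of $(z_i-z_j)^2$ over $10\ell\|y_i-y_j\|^2$ is therefore at most $4N^{-5}n\Phi(y)$. Finally, $\sum_M\|y_i-y_j\|^2=2\|\Pi_My\|^2$. ∎

The second lemma shows that the protocol finds disagreement whenever some schedule within the budgets does.

**Lemma 2.6.** *Let $\|y\|\le1$. Draw $\xi,t$ as in line 1 of Algorithm 2, and run line 3 with $z=y\xi$. The expected number of recorded exchanges is at most $2V/\eta$. If $D_P(y)\ge\delta^2/25$ for some $(R,V)$-schedule $P$, then*
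$$\mathbb E\|\Pi_My\|^2\ge\frac{\eta^3}{500\ell^2}.$$

*Proof.* All integrals are over $[1/N,N]$. Define
$$m(t)=|\{i:z_i>t\}|,\quad \omega(t)=|\{i:t<z_i\le(1+\eta)t\}|,\quad \chi(t)=\sum_{i,j}P_{ij}\,\big|1_{z_i>t}-1_{z_j>t}\big| .$$
Since $\mathbb E\|z_+\|^2\le1/2$ and $1-(1+\eta)^{-2}\le2\eta$,
$$\mathbb E\int2t\,m(t)\,dt\le\tfrac12,\qquad\mathbb E\int2t\,\omega(t)\,dt\le\eta. \tag{4}$$
By Proposition 2.4(1), there are at most $4mT/\lambda=16\ell Vt^2m(t)/\eta$ exchanges. Averaging over $t$ and $\xi$ with (4) gives the first claim.

Next we bound $\chi$ from below. Let $\phi(a)$ be the square of the projection of $a$ onto $[1/N,N]$. Then
$$\int2t\chi(t)\,dt=\sum_{i,j}P_{ij}|\phi(z_i)-\phi(z_j)|,\qquad|\phi(a)-(a_+)^2|\le(1+a^4)/N^2 .$$
For all real $a,b$,
$$|(a_+)^2-(b_+)^2|+|((-a)_+)^2-((-b)_+)^2|\ge(a-b)^2/2 .$$
The vectors $z$ and $-z$ have the same law, and $\mathbb E\sum_iz_i^4\le3$. Therefore
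$$\mathbb E\int2t\chi(t)\,dt\ge\frac{D_P(y)}4-\frac{2(n+3)}{N^2}\ge10\eta-\frac\eta2. \tag{5}$$

Now fix $\xi$ and $t$. On the event of Proposition 2.4(3), part 2 of that proposition and Lemma 2.2 give
$$\chi(t)\le6|M|+\frac{\lambda V+140R\,m(t)\ell}{T}\le6|M|+\frac\eta{4\ell t^2}+\eta\,m(t).$$
All but at most $\omega(t)$ pairs of $M$ satisfy $|z_i-z_j|\ge\eta t$. The event has probability at least $1/2$, so
$$\mathbb E\Big[\sum_M(z_i-z_j)^2\,\Big|\,\xi,t\Big]\ge\frac{\eta^2t^2}{12}\Big(\chi(t)-\frac\eta{4\ell t^2}-\eta\,m(t)-6\omega(t)\Big).$$
Averaging over $t$ and $\xi$ with (4) and (5),
$$\mathbb E\sum_M(z_i-z_j)^2\ge\frac{\eta^2}{48\ell}\Big(10\eta-\frac\eta2-\eta-\frac\eta2-6\eta\Big)=\frac{\eta^3}{24\ell}.$$
Lemma 2.5 finishes the proof, because $N^{-4}\le e^{-60}\eta^3/\ell^2$. ∎

**Theorem 2.7.** *Under Assumption 2.1, for every $d$, every $x\in\mathbb R^{n\times d}$ with $\|x\|\le\Delta$, all budgets $R,V$ and every $\delta\in(0,1)$, Algorithm 2 satisfies*
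$$\mathbb E\,\Phi(x^{\rm out})\le\mathrm{OPT}(x;R,V)+\delta\Delta^2 .$$
*It takes $O(R\,\ell^9\delta^{-23})$ rounds and has expected volume $O(V\ell^2\delta^{-10})$, where $\ell=O(\log(nR/\delta))$.*

*Proof.* Take $\Delta=1$, and let $P$ attain $\mathrm{OPT}$. Define
$$y_r=(I+C_r)^{-1}x,\qquad\psi_r=\langle\tilde x,\tilde y_r\rangle=\max_w\big\{2\langle w,\tilde x\rangle-\langle w,(I+C_r)w\rangle\big\}.$$
Since $C_r\succeq0$ annihilates constants, $\|\tilde y_r\|^2\le\psi_r\le1$. Write $\Pi=\Pi_{M_{r+1}}$. Completing the square gives
$$\psi_{r+1}\le\psi_r-\min_w\big\{\|w-\tilde y_r\|^2+\|\Pi w\|^2\big\}\le\psi_r-\tfrac12\|\Pi y_r\|^2. \tag{6}$$
Moreover,
$$\psi_r=\langle P\tilde x,\tilde y_r\rangle+\langle\tilde x,(I-P^T)\tilde y_r\rangle\le\tfrac12\mathrm{OPT}+\tfrac12\psi_r+\sqrt{D_P(y_r)}. \tag{7}$$

*Learning stage.* In iteration $r+1$, line 2 computes $z=y\xi$, where
$$y=y_r+\Big(I-\frac{I+C_r}{K+1}\Big)^{4(K+1)\ell}(x-y_r).$$
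This $y$ does not depend on the new $\xi$ and $t$. Diagonalizing $0\preceq C_r\preceq KI$ shows that $\|y\|\le1$ and $\|y-y_r\|\le N^{-4}$.

Suppose $\psi_r>\mathrm{OPT}+\delta/2$. By (7), $\sqrt{D_P(y_r)}>\delta/4$, and hence $\sqrt{D_P(y)}\ge\delta/5$. Also $\|\Pi y_r\|^2\ge\|\Pi y\|^2-2N^{-4}$. By Lemma 2.6 and (6), the conditional expectation of $\psi_r-\psi_{r+1}$ is at least $\gamma:=\eta^3/(2000\ell^2)$.

The sequence $\psi_r$ is nonincreasing and lies in $[0,1]$. Summing over $r$ gives $\gamma K\Pr(\psi_K>\mathrm{OPT}+\delta/2)\le1$. This probability is thus at most $\delta/4$, and
$$\mathbb E\psi_K\le\mathrm{OPT}+3\delta/4. \tag{8}$$

*Averaging stage.* Condition on the learning stage, and let $B=I-\sigma C_K/K$. The iterates satisfy
$$x^{q+1}=(I-\sigma\Pi^q)x^q=Bx^q+\zeta^q,$$
where $\Pi^q$ is the projection drawn at step $q$ and the $\zeta^q$ are martingale differences. Since $\Phi(x^q)-\Phi(x^{q+1})=\sigma(2-\sigma)\|\Pi^qx^q\|^2$,
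$$\sum_q\mathbb E\|\zeta^q\|^2\le\sigma^2\sum_q\mathbb E\|\Pi^qx^q\|^2\le\sigma .$$
We have $0\preceq B\preceq I$ and $B^{2J}\preceq e^{-2C_K}\preceq(I+C_K)^{-1}$. Orthogonality of martingale differences then gives $\mathbb E\Phi(x^J)\le\psi_K+\delta/4$. Together with (8), this proves the error bound.

*Costs.* Learning uses $O(K^3\ell)$ replays of $O(T\ell)$ rounds each, and this dominates the round count. Vectors are sent only in the $J$ final replays. By Lemma 2.6, each sends at most $8V/\eta$ vectors in expectation. Substituting $K=O(\ell^2\delta^{-7})$ and $T=O(R\ell\delta^{-2})$ gives the stated bounds. ∎

**Remark 2.8.**

- The budgets may be far below the diameter and below $n$. If the disagreement can be resolved near where it occurs, the algorithm uses no network-wide aggregation and sends few vectors.
- The algorithm can be applied after subtracting any commonly known vector. So $\Delta$ only has to bound the distance of $x$ from a common reference point.
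- The constants and exponents have not been optimized, and are too large for direct practical use.

## 3 Linear Convergence and Decentralized Optimization

For high accuracy, polynomial dependence on $1/\delta$ is too costly, and Proposition 4.3 shows that it cannot be removed input by input. Against the planner's *worst-case* budgets, however, the same protocol converges linearly.

Call $(R,V)$ *admissible* if, for all $\lambda$ and $g$, every nonnegative $(\lambda,g)$-Lipschitz $v$ satisfies
$$\big(1-|\mathrm{supp}\,v|/n\big)\,\|v\|_1\le\lambda V+2R\|g\|_1. \tag{9}$$
Let $\alpha=\min_{0<|S|\le n/2}|\partial S|/|S|$, where $\partial S$ is the set of outside neighbors of $S$. Let $\bar d=n^{-2}\sum_{i,j}\mathrm{dist}(i,j)$ be the mean distance. In this section, $\ell=\lceil20+\ln(nR)\rceil$.

> **Algorithm 3: ONE CONSENSUS PHASE**
>
> **Inputs:** state $x$; budgets $R,V$.
>
> 1. From the shared seed, draw $\xi\sim\mathcal N(0,I_d)$ and a uniform $j\in\{1,\dots,\lfloor\log_2n\rfloor\}$. Put $k=k_j:=\lfloor n/2^j\rfloor$ and $z=x\xi$. Ties in $z$ are broken by private random numbers.
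> 2. Each node volunteers with probability $1/k$. For $10R\ell$ rounds, nodes forward the largest volunteered value $z_i$ that they have seen.
> 3. Let $S_0$ be the set of nodes ranked at or above that volunteer, or $\emptyset$ if there is none. Run PRUNE with $\lambda=\ell kR/V$ and $T=10^4R\ell$.
> 4. Replay the record on $x$ with $\sigma=1$.

### 3.1 Convergence Analysis

**Lemma 3.1.** *The pair $(R,V)$ is admissible in each of these cases:*

1. *$\mathrm{OPT}(x;R,V)\le\Phi(x)/4$ for every scalar input $x\in\mathbb R^n$;*
2. *$R=\lceil1+1/\alpha\rceil$ and $V=nR$;*
3. *$R=n$ and $V=n\bar d$.*

*If $(R,V)$ is admissible, then $R\ge1/(4\alpha)$ and the diameter is at most $10R\ell$.*

*Proof.* Write $\beta=1-|\mathrm{supp}\,v|/n$.

(1) Let $x_i=\sqrt{v_i}$, and let $P$ be optimal for $x$. Then
$$\sum_{i,j}P_{ij}|v_i-v_j|\ge D_P(x)=2\langle\tilde x,\tilde x-P\tilde x\rangle\ge\Phi(x)\ge\beta\|v\|_1 .$$
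The last step is Cauchy–Schwarz on the support of $x$. Now apply Lemma 2.2.

(2) For $t>0$, let $U_t=\{i:v_i>t\}$ and $B_t=\{i:|v_i-t|\le g_i+\lambda/2\}$. Every edge leaving $U_t$ meets $B_t$. So both $U_t\setminus B_t$ and $U_t^c\setminus B_t$ have their boundary in $B_t$. Applying the definition of $\alpha$ to the smaller of the two gives
$$(1+1/\alpha)|B_t|\ge\min\{|U_t|,n-|U_t|\}\ge\beta|U_t| .$$
Integrate over $t$, using $\int|B_t|\,dt\le\lambda n+2\|g\|_1$.

(3) If $v_j=0$, a shortest path gives $v_i\le\lambda\,\mathrm{dist}(i,j)+2\|g\|_1$. Sum over all such pairs $(i,j)$ and divide by $n$.

For the last claim, apply (9) with $v=1_S$, $\lambda=0$ and $g=1_{\partial S}$. This gives $\alpha\ge1/(4R)$. Balls therefore grow by a factor of at least $e^{1/(5R)}$ per step until they exceed $n/2$ nodes. Any two balls of radius $5R\ell$ intersect. ∎

**Theorem 3.2.** *Let $(R,V)$ be admissible. For every $d$ and $x$, Algorithm 3 preserves the mean, takes $O(R\ell^2)$ rounds, has expected volume $O(V)$, and returns $x^+$ with*
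$$\mathbb E\,\Phi(x^+)\le\big(1-10^{-6}\ell^{-2}\big)\Phi(x).$$
*Repeating it gives $\mathbb E\Phi\le\epsilon\,\Phi(x)$ after $O(R\ell^4\log\frac1\epsilon)$ rounds, with expected volume $O(V\ell^2\log\frac1\epsilon)$, for $\epsilon\le1/2$.*

*Proof.* By Lemma 3.1, line 2 reaches every node. Thus $m=|S_0|$ equals $q$ with probability $k^{-1}(1-1/k)^{q-1}$ for $1\le q\le n$. In particular $\mathbb Em\le k$, and Proposition 2.4(1) gives the volume bound. The interval $[k,9k/8]$ contains more than $k/8$ integers, each of probability at least $1/(5k)$. So, with probability at least $1/80$, $m$ lies in this interval and Proposition 2.4(3) holds.

On that event, at most $3k/8$ marks remain unpaired. Otherwise Proposition 2.4(2) would give $|\mathrm{supp}\,v|\le15k/8\le15n/16$ and $\|v\|_1\ge3kT/8$. Then (9) would give $3kT/128\le160kR\ell$, contradicting the choice of $T$.

Sort $z_{(1)}\ge\dots\ge z_{(n)}$, and put
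$$h_j=z_{(k_{j+1}+1)}-z_{(k_j+1)},\qquad\Gamma(z)=\sum_jk_jh_j^2 .$$
The top $k_{j+1}+1>k/2$ nodes lie in $S_0$. At least $k/8$ of them are paired, each with a node of value at most $z_{(k+1)}$. There are at most $2\ell$ choices of $j$, so
$$\mathbb E\Big[\sum_{\{i,i'\}\in M}(z_i-z_{i'})^2\,\Big|\,\xi\Big]\ge\frac{\Gamma(z)}{1280\ell}. \tag{10}$$

Let $z_*=z_{(k_1+1)}$. A node with rank in $(k_{j+1},k_j]$ exceeds $z_*$ by at most $h_1+\dots+h_j$. Using $k_j\le2^{q-j}k_q$ for $q\le j$ and Young's convolution inequality,
$$\sum_i\big((z_i-z_*)_+\big)^2\le\sum_j\Big(\sum_{q\le j}2^{(q-j)/2}\sqrt{k_q}\,h_q\Big)^2\le12\,\Gamma(z).$$
The $(k_1+1)$-th smallest entry of $z$ is at least $z_*$. Hence the same bound for $-z$ controls $\sum_i((z_*-z_i)_+)^2$. It follows that $12(\Gamma(z)+\Gamma(-z))\ge\Phi(z)$, and so $\mathbb E\Gamma(z)\ge\Phi(x)/24$.

Since $\Phi(x)-\Phi(x^+)=\|\Pi_Mx\|^2$, inequality (10) and Lemma 2.5 complete the proof. ∎

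**Remark 3.3.**

- By case 1 of Lemma 3.1, every point of the planner's worst-case trade-off curve is attained up to factors $O(\ell^4)$ in rounds and $O(\ell^2)$ in volume.
- By case 2, a local rule needs $\tilde O(1/\alpha)$ rounds per constant factor of accuracy. The lemma also shows that the planner needs $\Omega(1/\alpha)$.
- By case 3, $\tilde O(n)$ rounds and $\tilde O(n\bar d)$ vectors suffice simultaneously on every graph. On the barbell graph that motivates [1], this is $O(n\log^2n)$ vectors, while a single unpruned round sends $\Theta(n^2)$.

### 3.2 Gradient Tracking

Suppose each $f_i$ is $L$-smooth and $\mu$-strongly convex. Let $\kappa=L/\mu$, and let $x^*$ minimize $f=\frac1n\sum_if_i$. Write $\nabla\mathbf f(y)$ for the matrix with rows $\nabla f_i(y_i)$.

Let $\mathcal C$ denote $\lceil10^6\ell^2\ln(900\kappa)\rceil$ phases of Algorithm 3, with new randomness at each call. Start from $x_0=y_0$ with equal rows and $s_0=\nabla\mathbf f(y_0)$, and iterate
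$$\begin{aligned}
x_{k+1}&=\mathcal C(y_k-s_k/L),\\
y_{k+1}&=x_{k+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{k+1}-x_k),\\
s_{k+1}&=\mathcal C\big(s_k+\nabla\mathbf f(y_{k+1})-\nabla\mathbf f(y_k)\big).
\end{aligned} \tag{11}$$

**Theorem 3.4.** *Let $(R,V)$ be admissible, and put $B^2=\|\bar x_0-x^*\|^2+\Phi(s_0)/(nL^2)$. The iterates (11) satisfy*
$$\frac1n\,\mathbb E\sum_i\|x_{i,k}-x^*\|^2\le3\kappa B^2\Big(1-\frac1{4\sqrt\kappa}\Big)^{2k}.$$
*Each iteration uses one gradient per node, $O(R\ell^4\log2\kappa)$ rounds and expected volume $O(V\ell^2\log2\kappa)$.*

*Proof.* The costs follow from Theorem 3.2. That theorem also shows that $\mathcal C$ preserves means and contracts $(\mathbb E\Phi)^{1/2}$ by $\rho=1/(30\sqrt\kappa)$. In particular $\bar s_k=\frac1n\sum_i\nabla f_i(y_{i,k})$. So $\bar x_{k+1}$ lies within $(\Phi(y_k)/n)^{1/2}$ of the exact step $\bar y_k-\nabla f(\bar y_k)/L$.

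With $\bar x_{-1}=\bar x_0$, define
$$U_k=f(\bar x_k)-f(x^*)+\tfrac\mu2\big\|\bar x_{k-1}+\sqrt\kappa(\bar x_k-\bar x_{k-1})-x^*\big\|^2 .$$
From any pair $(\bar x_{k-1},\bar x_k)$, the exact step gives $U_{k+1}\le(1-\kappa^{-1/2})U_k$. This is the standard potential inequality for Nesterov's constant-momentum method [21, Chapter 4]. As a function of $\bar x_{k+1}$, $\sqrt{U_{k+1}}$ is $\sqrt L$-Lipschitz, since the square root of each of its two terms is $\sqrt{L/2}$-Lipschitz.

Put $e_k=(\mathbb EU_k/L)^{1/2}$. Let $X_k,Y_k,S_k$ be the values of $(\mathbb E\Phi(\cdot)/n)^{1/2}$ at $x_k$, $y_k$ and $s_k/L$. The point $\bar y_k$ is a convex combination of the two points appearing in $U_k$, so $\|\bar y_k-x^*\|^2\le2U_k/\mu$. Minkowski's inequality gives
$$\begin{aligned}
e_{k+1}&\le\big(1-\tfrac1{2\sqrt\kappa}\big)e_k+Y_k,\qquad X_{k+1}\le\rho(Y_k+S_k),\qquad Y_{k+1}\le2X_{k+1}+X_k,\\
S_{k+1}&\le\rho\big(S_k+Y_k+Y_{k+1}+\sqrt{2\kappa}\,(e_k+e_{k+1})\big).
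\end{aligned}$$
Let $B_k=B(1-\frac1{4\sqrt\kappa})^k$, so that $B_{k+1}\ge\frac34B_k$. The bounds
$$e_k\le B_k,\qquad X_k\le\frac{B_k}{16\sqrt\kappa},\qquad Y_k\le\frac{B_k}{4\sqrt\kappa},\qquad S_k\le B_k$$
hold at $k=0$. Substituting them in the four recursions, in the order displayed, gives them at $k+1$. The mean squared error is at most $X_k^2+2\kappa e_k^2\le3\kappa B_k^2$. ∎

## 4 Lower Bounds

Three examples show that the main features of Theorem 2.7 are needed. First, the schedule must depend on the data.

**Proposition 4.1.** *On a star with hub $h$, each input $x=e_i-e_h$, with $i$ a leaf, has $\mathrm{OPT}(x;1,2)=0$. Suppose a random schedule, chosen independently of the input, achieves $\mathbb E\Phi(Px)\le1/4$ for all these inputs. Then its expected number of rounds and its expected volume are both at least $(n-1)/4$.*

*Proof.* We have $(Px)_i\ge2P_{ii}-1\ge1-2\sum_r(Q_r)_{ih}$. The hypothesis gives $\mathbb E(Px)_i\le1/2$, so $\mathbb E\sum_r(Q_r)_{ih}\ge1/4$ for every leaf $i$. The sum of $\sum_r(Q_r)_{ih}$ over all leaves is at most the number of rounds, and also at most the volume. ∎

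Algorithm 2 reaches this accuracy with polylogarithmic rounds and volume. Second, pruning alone is not enough if the weights stay of Metropolis type.

**Proposition 4.2.** *On the path, let $x_i=i$. Consider any schedule of symmetric matrices with $Q_{ii}\ge Q_{ij}$ for all $i,j$. If it achieves $\Phi(Px)\le\Phi(x)/4$, its volume is at least $\Phi(x)=n(n^2-1)/12$.*

*Proof.* For such a matrix and any $y$, summing over unordered pairs,
$$\Phi(y)-\Phi(Qy)=\sum_{i<j}(Q^2)_{ij}(y_i-y_j)^2\ge2\sum_{i<j}Q_{ij}^2(y_i-y_j)^2 .$$
Let $y^r$ be the state before round $r$, and let $V$ be the volume. Since $|x_i-x_j|=1$ on edges, Cauchy–Schwarz over the $V/2$ uses of edges gives
$$\tfrac12\Phi(x)\le\langle\tilde x,x-Px\rangle\le\sum_r\sum_{i<j}(Q_r)_{ij}|y^r_i-y^r_j|\le\sqrt{V/2}\,\sqrt{\Phi(x)/2}.\qquad∎$$

Metropolis weights on any subgraph satisfy the hypothesis. So the bound applies to the method of [1] with those weights, for all parameter choices, and to greedy pairwise averaging [2, 3]. Theorem 3.2 needs only $O(n^2\log^2n)$ vectors on the path. Third, the overhead must be polynomial in $1/\delta$.

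**Proposition 4.3.** *Consider the path with even $n$, and take $R=1$, $V=n$, $\Delta^2=n$ and $\delta<n^{-2}$. Every local algorithm with doubly stochastic updates that meets the error bound of Theorem 2.7 on all inputs needs at least $n/2-1$ rounds.*

*Proof.* Let $x=(1,-1,\dots,1,-1)$, and obtain $x'$ by setting its two end entries to zero. Averaging along one matching sends either input to zero, so $\mathrm{OPT}=0$ for both.

In fewer than $n/2-1$ rounds, the two middle nodes cannot distinguish the inputs. The net amount sent across the middle edge therefore has the same law in both cases. So the final sums over the left half are distributed as $Z$ and $Z-1$ for some random variable $Z$. One of them has second moment at least $1/4$. For that input, Cauchy–Schwarz on each half gives $\mathbb E\Phi\ge1/n>\delta\Delta^2$. ∎

## 5 Conclusion

Local measurements of disagreement suffice to compete with a fully informed choice of doubly stochastic mixing matrices, on every graph and every input, and in rounds and volume at once. The same pruning protocol gives linear convergence near the whole worst-case trade-off curve.

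Several questions remain. The exponents in Theorem 2.7 are far from the lower bound of Proposition 4.3. The budgets are inputs to our algorithms, and the scalar control messages use all edges, so the savings in total traffic are largest when $d$ is large. Finally, Theorem 3.4 is only an upper bound for problem (1). A benchmark and a guarantee for individual optimization instances are still to be found.
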